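\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\MN}{\mathrm{MN}}
\newcommand{\PiTwo}{\Pi_2^p}
\newcommand{\spa}{\mathsf{s}}
\newcommand{\dev}{\mathsf{d}}
\newcommand{\wid}{\mathsf{w}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Complexity of Modular Nonblockingness Classified by the Structure of Shared Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the complexity of verifying nonblockingness of a parallel composition of nonblocking deterministic automata depends on its architecture, that is, on the tuple of alphabets. We identify three parameters of an architecture whose boundedness places the problem in NL, NP, and $\PiTwo$, respectively. Each bound has a converse. On every class of architectures whose members with large values of the parameter can be constructed in polynomial time, the problem is hard for NP, $\PiTwo$, and PSPACE, respectively. In particular, it is PSPACE-complete for rings with one event per link, and $\PiTwo$-complete for systems with only one shared event. The last result corrects an earlier claim of NP-completeness, which we show to hold if a bounded number of the automata have private events.
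\end{abstract}

\section{Introduction}
A modular discrete event system consists of automata that run in parallel and synchronize on the events they share. It is nonblocking if it can always still reach a marked state. Deciding this property is PSPACE-complete, even if every module is a nonblocking deterministic automaton (DFA)~\cite{RL05,Mas}. Masopust~\cite{Mas} examined two restrictions of the problem. The first bounds the number of DFAs, and a constant bound makes the problem NL-complete. The second lets the DFAs share only one event, as the modules of a timed system share the clock tick~\cite{BW94}. For this case, \cite[Theorem~8]{Mas} states NP-completeness.

A constant number of DFAs and a single shared event are both conditions on the tuple of alphabets, which we call the \emph{architecture} of the system. In this paper we consider arbitrary classes of architectures, and we measure them by three parameters. The \emph{span} is the largest number of modules connected through shared events. The \emph{deviation} is defined in the same way, but it ignores the modules whose alphabet is one common singleton. The \emph{width} is the largest number of modules that cannot be separated from each other by removing a single event. A parameter is \emph{effectively unbounded} on a class if members with large values of it can be constructed in polynomial time. Our results are as follows.

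\begin{center}\small
\begin{tabular}{llll}
\hline
Bounded & Eff.\ unbounded & Complexity & Theorem\\
\hline
span & -- & in NL & \ref{thm:nl}\\
deviation & span & NP-complete & \ref{thm:np}\\
width & deviation & $\PiTwo$-complete & \ref{thm:pi}\\
-- & width & PSPACE-complete & \ref{thm:pspace}\\
\hline
\end{tabular}
\end{center}

The reductions work with \emph{any} given architecture whose parameter is large enough, and they add no events to it. For classes closed under deleting modules or events and merging neighboring modules, the three boundedness conditions are also necessary for the upper bounds, unless the polynomial hierarchy collapses (Theorem~\ref{thm:closed}).

Systems with one shared event have width one, and their nonblockingness turns out to be $\PiTwo$-complete (Theorem~\ref{thm:one}). The membership in NP stated in~\cite{Mas} therefore fails unless $\mathrm{NP}=\mathrm{coNP}$. Example~\ref{ex:gap} locates the gap in its proof.

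Particular communication structures have been studied before. Kanellakis and Smolka~\cite{KS88} analyze blocking in loosely connected networks, mainly of acyclic processes. They solve a restricted cyclic case by integer programming, which is the nearest precedent of our counting argument. Majster-Cederbaum and Semmelrock~\cite{MS13} show that reachability is PSPACE-complete for lines and stars in which neighbors may share many interactions. Diekert and Vogler~\cite{DV89} characterize when local behaviors can be checked locally for having a common global behavior; our gluing of strings along a forest is an elementary case of this. Censor-Hillel et al.~\cite{CCGS} show that messages without content suffice to simulate general protocols exactly in 2-edge-connected networks, by using two routes to tell two bits apart. This idea suggested the lower bound for width. Their messages have a sender and a receiver, whereas a shared event has neither, so we need a different encoding.

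\section{Preliminaries}
We use the notation of~\cite{Mas}. Alphabets are finite and nonempty, $\eps$ is the empty string, $|w|_e$ is the number of occurrences of event $e$ in string $w$, and $\overline L$ is the set of prefixes of strings of $L$. The transition function of a DFA may be partial. A DFA $\A$ \emph{generates} the language $L(\A)$ of strings on which it has a run, and \emph{marks} the language $L_m(\A)$ of those whose run ends in a marked state. It is \emph{nonblocking} if $\overline{L_m(\A)}=L(\A)$, that is, if every reachable state can reach a marked state.

Let $\A_i$ be a DFA over $\Sigma_i$, for $i=1,\dots,n$, and let $P_i$ be the projection that erases the events outside $\Sigma_i$. The \emph{product} of these DFAs has all tuples of states as its states. An event $e$ moves simultaneously all $\A_i$ with $e\in\Sigma_i$ and leaves the others in place, and a tuple is marked if all its entries are. The reachable part of the product is the \emph{parallel composition} $\|_{i=1}^n\A_i$. It generates (marks) $w$ iff every $\A_i$ generates (marks) $P_i(w)$. Throughout, $m$ is the size of the input $\A_1,\dots,\A_n$, so the product has at most $2^m$ states.

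The tuple $S=(\Sigma_1,\dots,\Sigma_n)$ is an \emph{architecture}, and the indices $1,\dots,n$ are its \emph{modules}. An event is \emph{private} if it belongs to only one module. The \emph{incidence graph} $G(S)$ is the bipartite graph on modules and events that joins $i$ with $e$ iff $e\in\Sigma_i$. A \emph{component} is the set of modules in a connected component of $G(S)$. Call two modules equivalent if they are connected in $G(S)-e$ for every event $e$. The classes of this equivalence are the \emph{blocks}. The \emph{span}, \emph{deviation}, and \emph{width} of $S$ are
\begin{align*}
\spa(S)&=\max_{K\text{ component}}|K|,\\
\dev(S)&=\max_{K\text{ component}}\ \min_{a\text{ event}}\ |\{i\in K\mid \Sigma_i\ne\{a\}\}|,\\
\wid(S)&=\max_{K\text{ block}}|K|.
\end{align*}
A module with a single event is a block by itself, and hence $\wid(S)\le\max\{1,\dev(S)\}\le\spa(S)$.

\begin{example}\label{ex:arch}
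Let $n\ge2$. If all $\Sigma_i=\{a\}$, then $(\spa,\dev,\wid)=(n,0,1)$. If $\Sigma_i=\{a,b_i\}$ with private events $b_i$, the values are $(n,n,1)$. They are also $(n,n,1)$ for the \emph{line} $\Sigma_i=\{e_i,e_{i+1}\}$. Identifying $e_{n+1}$ with $e_1$ turns the line into the \emph{ring}, with values $(n,n,n)$.
\end{example}

For a class $\C$ of architectures, $\MN(\C)$ is the following problem: given nonblocking DFAs whose architecture belongs to $\C$, is their parallel composition nonblocking? Membership in $\C$ is a promise and need not be tested. A parameter is \emph{effectively unbounded} on $\C$ if some algorithm, given $k$, outputs in time polynomial in $k$ a member of $\C$ on which the parameter is at least $k$.

For complexity classes, see~\cite{Pap}. A problem is in $\PiTwo$ if it has the form ``for all $c$ there is $c'$ such that a polynomial-time test succeeds,'' with $c$ and $c'$ of polynomial length. We use three known results.
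\begin{itemize}
\item Deciding whether given DFAs over $\{0,1\}$ mark a common string is PSPACE-complete~\cite{Koz}.
\item Deciding the truth of $\forall x_1\cdots\forall x_r\exists x_{r+1}\cdots\exists x_\nu\,\varphi$, with $\varphi$ in 3-cnf, is $\PiTwo$-complete~\cite{Wra}. For $r=0$ it is NP-complete.
\item If $\Pi_i^p\subseteq\Sigma_i^p/\mathrm{poly}$ for some $i\ge1$, then the polynomial hierarchy collapses~\cite{Yap}.
\end{itemize}
We also need three folklore properties of the composition.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item A composition is nonblocking iff the composition of each of its components is.
\item Let $S'$ arise from $S$ by deleting modules and shrinking alphabets. From $S$ and an instance with architecture $S'$, one can compute in logarithmic space an instance with architecture $S$ and the same answer.
\item If $P_i(w)$ is a prefix of $P_i(z)$ for all $i$, then there is $w'$ with $P_i(ww')=P_i(z)$ for all $i$.
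\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Different components share no events. A tuple of their states is thus reachable, or can reach a marked state, iff this is so for each entry.

2) Give each deleted module a single marked state. In every module, add self-loops at all states under its missing events. This only adds self-loops to the composition.

3) Obtain $w'$ from $z$ by erasing the first $|w|_e$ occurrences of every event $e$. In $P_i(z)$, this erases exactly the prefix $P_i(w)$.
\end{IEEEproof}

\section{Complexity of Nonblockingness}
We start with bounded span, where little has to be added to the results of~\cite{Mas}.

\begin{thm}[Bounded span]\label{thm:nl}
If $\spa$ is bounded on $\C$, then $\MN(\C)$ is in NL. It is NL-hard if some member of $\C$ has two modules that share an event, one of which has at least two events.
\end{thm}
\begin{IEEEproof}
Sets of boundedly many modules can be enumerated, and tested for being a component, in logarithmic space. By Lemma~\ref{lem:basic}(1), it suffices to run on each component the NL algorithm for a constant number of DFAs~\cite[Remark~7]{Mas}.

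For hardness, Lemma~\ref{lem:basic}(2) lets us use the alphabets $\{a,b\}$ and $\{a\}$. Take an acyclic directed graph with $N$ nodes and out-degree at most two, a start node, and a sink $t$. Non-reachability of $t$ is NL-complete. Let $\A_1$ be the graph, labeled deterministically by $a$ and $b$, with all nodes marked. Attach to $t$ a path labeled $a^{N+1}$ of whose new states only the last is marked. Let $\A_2$ generate and mark $\{a^j\mid j\le N\}$. The composition can enter the attached path iff $t$ is reachable, and it can never finish the path.
\end{IEEEproof}

\subsection{Architectures of Unbounded Width}
We first describe the structure of blocks.

\begin{lemma}\label{lem:blocks}
Let $K_1,\dots,K_h$ be the blocks of $S$, and let $\Gamma_j=\bigcup_{i\in K_j}\Sigma_i$.
\begin{enumerate}
\item A simple path of $G(S)$ between two modules of a block visits only modules of that block.
\item Two distinct modules of a block are joined by two simple paths with no common event. Such paths can be found in polynomial time.
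\item The incidence graph of $(\Gamma_1,\dots,\Gamma_h)$ is a forest.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) After the deletion of any one event, a module of the path is still connected to one of the two ends, and the ends are still connected to each other.

2) Give the events capacity one and the modules unlimited capacity. Every cut between the two modules has capacity at least two, so an integral flow of value two exists and yields the paths.

3) Suppose that a cycle passes through two distinct blocks, and let $e$ be an event. The cycle contains a path between these blocks that avoids $e$, and the modules of each block on this path are connected in $G(S)-e$. Hence the two blocks are connected in $G(S)-e$. As $e$ was arbitrary, they coincide, a contradiction.
\end{IEEEproof}

We now show that the modules of a block can be forced to read the same binary string. Let $K=\{1,\dots,k\}$ be a block with $k\ge2$. For $j=2,\dots,k$, take two paths between $1$ and $j$ as in Lemma~\ref{lem:blocks}(2). Let $\alpha_j$ list the events of the first path in the direction from $1$ to $j$, and let $\beta_j$ list those of the second in the direction from $j$ to $1$. Define a morphism $f$ on $\{0,1\}^*$ by
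\[
f(0)=\prod_{j=2}^k(\alpha_j\beta_j)(\beta_j\alpha_j),\quad
f(1)=\prod_{j=2}^k(\beta_j\alpha_j)(\alpha_j\beta_j),
\]
and put $f_i=P_i\circ f$. Both $\Sigma_1$ and $\Sigma_j$ contain an event of $\alpha_j$ and an event of $\beta_j$. Therefore, for every $i\in K$, the strings $f_i(0)$ and $f_i(1)$ are distinct and of equal length.

\begin{lemma}\label{lem:agree}
Let $w$ be a string, and let $x_1,\dots,x_k\in\{0,1\}^*$ be such that $P_i(w)$ is a prefix of $f_i(x_i)$ for all $i\in K$. If $f_1(x0)$ is a prefix of $P_1(w)$, then $x$ is a prefix of every $x_i$.
\end{lemma}
\begin{IEEEproof}
Since $f_1(0)$ and $f_1(1)$ are distinct and of equal length, $x0$ is a prefix of $x_1$.

In an image under $f$, call the image of one bit a \emph{round}, and each bracketed factor of the definition a \emph{segment}, or a \emph{$j$-segment} if it consists of $\alpha_j$ and $\beta_j$. No event repeats within a segment, and the set of events of the $\sigma$th segment does not depend on the encoded bits. For an event $e$ of this set, let $(e,\sigma)$ denote the $c$th occurrence of $e$ in a string, where $c$ is the number of segments among the first $\sigma$ that contain $e$. The assumption on $P_i(w)$ gives the following rule.

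\smallskip
\noindent$(*)$ Let $e,e'\in\Sigma_i$ with $i\in K$. If $(e',\sigma')$ occurs in $w$, then it occurs in $f(x_i)$, and every $(e,\sigma)$ that precedes it in $f(x_i)$ also precedes it in $w$.
\smallskip

Fix $j\ge2$. Let $a,a'$ be the first and last events of $\alpha_j$, and let $b,b'$ be those of $\beta_j$. Thus $a,b'\in\Sigma_1$ and $a',b\in\Sigma_j$. Two consecutive events of $\alpha_j$ belong to a common module of $K$ by Lemma~\ref{lem:blocks}(1), and their order in a $j$-segment is the same for both bits. Let $\sigma$ be a $j$-segment. Repeated use of $(*)$ shows that if $(a',\sigma)$ occurs in $w$, then $(a,\sigma)$ occurs no later. The same holds for $(b',\sigma)$ and $(b,\sigma)$.

All occurrences of events of $\Sigma_1$ from the first $|x|+1$ rounds are present in $w$. In particular, for a $j$-segment $\sigma$ of round $|x|+1$, string $w$ contains $(b',\sigma)$, and hence $(b,\sigma)$. By $(*)$ for module $j$, we have $|x_j|>|x|$, and $w$ contains all occurrences of events of $\Sigma_j$ from the first $|x|$ rounds.

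Suppose that $x_1$ and $x_j$ differ at a position $t\le|x|$. Then one of the two $j$-segments $\sigma$ of round $t$ is $\beta_j\alpha_j$ in $f(x_1)$ and $\alpha_j\beta_j$ in $f(x_j)$. The positions in $w$ then satisfy
\[
(a,\sigma)\le(a',\sigma)<(b,\sigma)\le(b',\sigma)<(a,\sigma),
\]
where the strict inequalities follow from $(*)$ for modules $j$ and $1$, respectively. This is impossible.
\end{IEEEproof}

\begin{thm}[Unbounded width]\label{thm:pspace}
If $\wid$ is effectively unbounded on $\C$, then $\MN(\C)$ is PSPACE-complete.
\end{thm}
\begin{IEEEproof}
Membership holds for all architectures~\cite{RL05,Mas}.

For hardness, we reduce from emptiness of the intersection of languages $L_1,\dots,L_k$ marked by DFAs over $\{0,1\}$. We may assume that $k\ge2$ and that no $L_i$ is empty. Replacing $0$ by $00$ and $1$ by $01$, and appending $1$, we may also assume that all $L_i$ are contained in $D=\{00,01\}^*1$. No string of $D$ is a proper prefix of another.

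Take any $S\in\C$ with $\wid(S)\ge k$. By repeating languages and by Lemma~\ref{lem:basic}(2), we may assume that $S$ is a single block $K=\{1,\dots,k\}$. As in~\cite[Theorem~6]{Mas}, we let the first module require a continuation that another module refuses. For $i\ge2$, let
\[
L(\A_i)=L_m(\A_i)=\overline{f_i(L_i0)}.
\]
Let $\A_1$ generate $\overline{f_1(L_100)}$. It marks the strings of $f_1(L_100)$ and the proper prefixes of the strings of $f_1(L_10)$.

All these DFAs are nonblocking. To build them in polynomial time, take nonblocking DFAs for $L_i0$ and $L_100$, in which the final zeros label an appended path. Then replace the transitions leaving each state by the prefix tree of the corresponding strings $f_i(0)$ and $f_i(1)$. In $\A_1$, the unmarked states are those on the path for the final $f_1(0)$, including its first state and excluding its last.

Suppose that $x\in\bigcap_i L_i$. Then the composition generates $f(x0)$. To reach a marked state afterwards, $\A_1$ must read $f_1(0)$, which contains the first event of $\alpha_2$. This event also belongs to a module $i\ne1$ of $K$. But $f_i(x0)$ has no proper extension in $L(\A_i)$, because $L_i\subseteq D$. Hence the composition is blocking.

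Conversely, a blocking composition generates an unmarked string $w$. Only $\A_1$ has unmarked states, so $P_1(w)$ has a prefix $f_1(x0)$ with $x\in L_1$, and is itself a prefix of $f_1(x00)$. For $i\ge2$, the string $P_i(w)$ is a prefix of $f_i(y_i0)$ for some $y_i\in L_i$. By Lemma~\ref{lem:agree}, $x$ is a prefix of $y_i0$. Since $x,y_i\in D$, we get $x=y_i$. Thus $x\in\bigcap_iL_i$.
\end{IEEEproof}

\begin{example}
Consider the ring $\Sigma_1=\{c,a\}$, $\Sigma_2=\{a,b\}$, $\Sigma_3=\{b,c\}$, with $\alpha_2=a$ and $\beta_2=bc$. Then $f(0)$ begins with $abc$ and $f(1)$ begins with $bca$. If module~1 tries to read bit~1, it needs $c$ before $a$. If module~2 tries to read bit~0, it needs $a$ before $b$. Module~3 needs $b$ before $c$ for either bit, so this disagreement cannot be executed. The next segment excludes the opposite disagreement.
\end{example}

\subsection{Architectures of Bounded Width}
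Between different blocks, only the number of occurrences of a shared event matters, and this gives the upper bound of this subsection. For the lower bound, we split an architecture of large deviation into two large parts.

\begin{lemma}\label{lem:split}
Let $k\ge2$ and $\dev(S)\ge k^2$. In polynomial time, one can find trees $T_0\subseteq T\subseteq G(S)$ such that $T_0$ contains $k$ modules, and $k$ modules outside $T_0$ are each adjacent in $T$ to an event outside $T_0$.
\end{lemma}
\begin{IEEEproof}
Let $K$ be a component that attains the deviation. We first find $T_0$ with $k$ modules of $K$ such that $k$ further modules of $K$ have an event outside $T_0$.

If some event $a$ belongs to $k$ modules of $K$, let $T_0$ be the star formed by $a$ and these modules. At least $k^2-k\ge k$ other modules of $K$ have an alphabet different from $\{a\}$, as required.

Otherwise, grow $T_0$ from one module of $K$, attaching in each step one new module through an old or a new event, until it has $k$ modules. It then has at most $k-1$ events. These belong to at most $(k-1)^2$ modules, which include all modules of $T_0$. At least $k^2-(k-1)^2\ge k$ modules of $K$ remain, and all their events are outside $T_0$.

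In both cases, add one edge from each of the $k$ further modules to an event outside $T_0$. These modules get degree one, so the result is a forest. Extend it to a spanning tree $T$ of the connected component of $G(S)$ that contains $K$.
\end{IEEEproof}

\begin{thm}[Bounded width]\label{thm:pi}
If $\wid$ is bounded on $\C$, then $\MN(\C)$ is in $\PiTwo$. If $\dev$ is effectively unbounded on $\C$, then $\MN(\C)$ is $\PiTwo$-hard.
\end{thm}
\begin{IEEEproof}
To prove membership, let $\B_j$ be the product of the DFAs of the $j$th block. Its alphabet is $\Gamma_j$, and its size is polynomial because the width is bounded. Root each tree of the forest of Lemma~\ref{lem:blocks}(3) at a block, and number the blocks by nondecreasing depth. Then $\Gamma_j$ has at most one event in common with $\Gamma_1\cup\dots\cup\Gamma_{j-1}$, namely its parent.

Call strings $w_j\in\Gamma_j^*$ \emph{consistent} if $|w_i|_e=|w_j|_e$ whenever $e\in\Gamma_i\cap\Gamma_j$. The projections of one string are consistent. Conversely, consistent strings are the projections of one string. Indeed, suppose that a string $w$ over $\Gamma_1\cup\dots\cup\Gamma_{j-1}$ projects to $w_1,\dots,w_{j-1}$. If $\Gamma_j$ is disjoint from this alphabet, take $ww_j$. Otherwise, let $e$ be the common event, and write $w=u_0eu_1\cdots eu_c$ and $w_j=v_0ev_1\cdots ev_c$, where $c=|w|_e=|w_j|_e$. Then $u_0v_0eu_1v_1\cdots eu_cv_c$ projects to $w_1,\dots,w_j$.

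Hence a tuple $q$ is reachable from a tuple $p$ in the whole product iff the $\B_j$ have walks from $p_j$ to $q_j$ with consistent labels, where $p_j$ and $q_j$ are the restrictions to the $j$th block. Projecting a shortest global walk shows that walks of length less than $2^m$ suffice.

We describe each walk by the multiplicities of its transitions, as is usual for Parikh images, cf.~\cite{Esp}. By Euler's theorem, given multiplicities come from a walk from $p_j$ to $q_j$ iff two conditions hold. First, every used transition is reachable from $p_j$ along used transitions. Second, after one edge from $q_j$ to $p_j$ is added, every state is entered as often as it is left. Both conditions, and consistency, can be tested in polynomial time for multiplicities written in binary. Reachability thus has certificates of polynomial length.

The composition is nonblocking iff for every tuple $p$ and every certificate that $p$ is reachable from the initial tuple, there are a marked tuple $q$ and a certificate that $q$ is reachable from $p$. This is a $\PiTwo$ condition.

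To prove hardness, let
\[
\Phi=\forall x_1\cdots\forall x_r\,\exists x_{r+1}\cdots\exists x_\nu\ \varphi,
\]
where $\varphi$ is in 3-cnf and has $\ell$ clauses. We use a variant of the encoding of~\cite{SM73}. Let $\pi_1,\dots,\pi_\nu$ be the first $\nu$ primes, which are polynomially bounded in $\nu$. A number $t$ \emph{encodes} the assignment in which $x_j$ is true iff $\pi_j$ divides $t$.

Let $k=\max\{2,r,\ell\}$, take any $S\in\C$ with $\dev(S)\ge k^2$, and compute $T_0\subseteq T$ by Lemma~\ref{lem:split}. Assign to each clause its own module of $T_0$. Assign to each of $x_1,\dots,x_r$ its own module outside $T_0$ that is adjacent in $T$ to an event outside $T_0$. By Lemma~\ref{lem:basic}(2), we may assume that $G(S)=T$.

Let $E_0$ be the set of events of $T_0$, and let $E_1$ be the set of the other events. Let the strings $R_0$ and $R_1$ list these sets, each event once, and put $v_i=P_i(R_0)$ and $u_i=P_i(R_1)$. Then $v_i\ne\eps$ for the module of a clause, and $u_i\ne\eps$ for the module of a variable.

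A pair $(y,t)$ with $y\ge0$ and $t\ge1$ is \emph{admissible} for the module of a clause if the assignment encoded by $t$ satisfies the clause. It is admissible for the module of $x_j$ if $\pi_j$ divides $y+t$. For the other modules, all pairs are admissible. Let $\A_i$ be a nonblocking DFA with
\[
L_m(\A_i)=\{u_i^y(v_iu_i)^t\mid (y,t)\text{ is admissible for }i\}.
\]
Such a DFA can be built in polynomial time. If $u_i$ and $v_i$ are both nonempty, they have no event in common. The DFA then stores whether an event of $v_i$ has occurred, its position in $u_i$ or $v_iu_i$, and a counter modulo a product of at most three of the primes. If one of the two strings is empty, the DFA counts the positive powers of the other modulo such a product.

Call a connected component of $T-E_0$ a \emph{zone} if it contains an event. Module $i$ lies in a zone iff $u_i\ne\eps$, and we call it a \emph{gate} if also $v_i\ne\eps$. Every zone has a gate because $T$ is connected. It has only one. Otherwise, a path through the zone between two gates, together with a path in $T_0$ between their neighbors in $E_0$, would give a cycle in $T$.

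Assume that $\Phi$ is true, and let the composition generate $w$. For each zone $Z$ with gate $g$, choose $y_Z$ such that $P_g(w)$ is a prefix of $u_g^{y_Z}(v_gu_g)^t$ for all large $t$. Let $R_Z$ be the projection of $R_1$ to the events of $Z$, and put
\[
z_t=\Bigl(\prod_Z R_Z^{\,y_Z}\Bigr)(R_0R_1)^t.
\]
Then $P_i(z_t)=u_i^{y_Z}(v_iu_i)^t$ if $i$ lies in $Z$, and $P_i(z_t)=v_i^t$ if $i$ lies in no zone. If $i$ is not a gate, $P_i(w)$ is a prefix of a power of $v_iu_i$. Hence, for all large $t$, every $P_i(w)$ is a prefix of $P_i(z_t)$.

For $j\le r$, require $t\equiv-y_Z\pmod{\pi_j}$, where $Z$ is the zone of the module of $x_j$. This fixes the values of $x_1,\dots,x_r$ encoded by $t$. Since $\Phi$ is true, residues modulo the remaining primes can be chosen so that $\varphi$ is satisfied. By the Chinese remainder theorem, there are arbitrarily large $t$ with all these residues. For them, $z_t$ is marked, and so $w$ has a marked extension by Lemma~\ref{lem:basic}(3).

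Assume now that the composition is nonblocking, and fix values of $x_1,\dots,x_r$. Choose $y\ge0$ such that, for $j\le r$, the prime $\pi_j$ divides $y$ iff $x_j$ is true. The string $R_1^yR_0$ is generated, because it projects to $u_i^yv_i$ and every module has an admissible pair with first entry $y$. Let $z$ be a marked extension of it.

Two events of $E_0$ that belong to one module occur equally often in $z$. Since $T_0$ is connected, all events of $E_0$ occur the same number $t$ of times. In the same way, all events of a zone occur equally often. For a gate $g$, the string $P_g(z)$ begins with $u_g^yv_g$, and so it equals $u_g^y(v_gu_g)^t$. Thus every event of $E_1$ occurs $y+t$ times.

The modules of the clauses now show that $t$ encodes a satisfying assignment of $\varphi$. The module of $x_j$ shows that $\pi_j$ divides $y+t$, so $\pi_j$ divides $t$ iff it divides $y$. The assignment therefore extends the fixed values, and $\Phi$ is true.
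\end{IEEEproof}

\begin{remark}
By Example~\ref{ex:arch} and Theorems~\ref{thm:pspace} and~\ref{thm:pi}, nonblockingness is $\PiTwo$-complete for lines and PSPACE-complete for rings. In both, every module has two events and every event belongs to at most two modules.
\end{remark}

\subsection{Architectures of Bounded Deviation}
If the deviation is bounded, all but boundedly many modules of a component merely count one event. The universal quantifier of the preceding algorithm can then be replaced by polynomially many cases.

\begin{thm}[Bounded deviation]\label{thm:np}
If $\dev$ is bounded on $\C$, then $\MN(\C)$ is in NP. If $\spa$ is effectively unbounded on $\C$, then $\MN(\C)$ is NP-hard.
\end{thm}
\begin{IEEEproof}
To prove membership, it suffices by Lemma~\ref{lem:basic}(1) to treat one component. Choose an event $a$ such that boundedly many of its DFAs have an alphabet other than $\{a\}$. Let $\B$ be the composition of these DFAs and of the one-state DFA marking $a^*$. It has polynomial size. Let $\U_1,\dots,\U_h$ be the DFAs over $\{a\}$.

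Suppose that some $\U_j$ generates a finite language. Then $a$ occurs fewer than $m$ times in any generated string. The state of the composition is determined by this number and the state of $\B$, so we can build and test the composition in polynomial time.

Otherwise, every $\U_j$ generates $a^*$, and the composition generates $L(\B)$. Let $F$ be the set of numbers $z$ such that all $\U_j$ mark $a^z$. Each $\U_j$ is a path leading to a cycle, so $z\in F$ can be tested in polynomial time for $z$ in binary. Let $N\le2^m$ be the product of the lengths of the cycles. For $z\ge m$, we have $z\in F$ iff $z+N\in F$.

Call a state $q$ of $\B$ \emph{terminal} if no transition leaves its strongly connected component $H_q$. Every generated string has an extension that leads $\B$ to a terminal state. Hence the composition is nonblocking iff every terminal state $q$ is \emph{good}, meaning that every string leading $\B$ to $q$ has an extension marked by the composition.

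If $H_q$ has no $a$-transition, then no $\U_j$ moves after $q$ is reached. In this case, $q$ is good iff $H_q$ contains a marked state and, for every $j$ and every state $(q,p)$ of $\B\|\U_j$, the state $p$ is marked. This is testable in polynomial time.

If $H_q$ has an $a$-transition, find a closed walk through $q$ with $c$ occurrences of $a$, where $1\le c\le2|H_q|$. Let $X$ be the set of residues $|u|_a\bmod c$ of strings $u$ that lead $\B$ to $q$. Let $Y$ be the set of residues $|v|_a\bmod c$ of strings $v$ that lead $\B$ from $q$ to a marked state. Both sets are computed by a search in the product of $\B$ with a counter modulo $c$. We claim that $q$ is good iff for every $\xi\in X$ there are $\eta\in Y$ and $z\in F$ with
\begin{equation}\label{eq:cert}
m\le z<m+cN\quad\text{and}\quad z\equiv\xi+\eta\pmod c.
\end{equation}

Let $q$ be good and $\xi\in X$. Take a string $u$ with residue $\xi$ that leads to $q$. By appending the closed walk $m$ times, we may assume that $|u|_a\ge m$. If $uv$ is a marked extension, let $\eta$ be the residue of $v$. Subtracting a suitable multiple of $cN$ from $|uv|_a$ gives $z$.

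Conversely, let $u$ lead to $q$, and take $\eta$ and $z$ for its residue $\xi$. Let $v$ be a string with residue $\eta$ from $q$ to a marked state. Adding a multiple of $cN$ to $z$ gives $z'\in F$ with $z'\ge|uv|_a$. Insert the closed walk $(z'-|uv|_a)/c$ times between $u$ and $v$. The result is marked by $\B$ and has $z'$ occurrences of $a$, so the composition marks it. This proves the claim.

The algorithm guesses $\eta$ and $z$ as in~\eqref{eq:cert} for each of the polynomially many pairs $(q,\xi)$. These numbers have polynomially many bits, so the problem is in NP.

To prove hardness, let $\varphi$ be a formula in 3-cnf with $\ell$ clauses, and take any $S\in\C$ with $\spa(S)\ge\max\{2,\ell\}$. Let $T_0=T$ be a spanning tree of a connected component of $G(S)$ with the most modules. Apply the construction of Theorem~\ref{thm:pi} to these trees with $r=0$. It needs no module outside $T_0$, and it yields a nonblocking composition iff $\varphi$ is satisfiable.
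\end{IEEEproof}

\subsection{Closed Classes of Architectures}
A parameter may be unbounded on a class without being effectively unbounded. Natural closure properties let us dispense with effectiveness. Call $\C$ \emph{closed} if it is preserved by the following operations, whenever the result is an architecture: renaming events, deleting a module, deleting an event from all alphabets, and merging two modules that share an event into one module with the union of their alphabets.

\begin{thm}[Closed classes]\label{thm:closed}
Let $\C$ be closed, and assume that the polynomial hierarchy does not collapse. Then $\MN(\C)$ is in P iff $\spa$ is bounded on $\C$, in NP iff $\dev$ is bounded on $\C$, and in $\PiTwo$ iff $\wid$ is bounded on $\C$.
\end{thm}
\begin{IEEEproof}
The upper bounds have been proved. Suppose that one of the parameters is unbounded, and let $k\ge2$. We first find a member of $\C$ with at most $2k$ modules on which this parameter is at least $k$.

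For $\spa$ or $\wid$, keep only one component or block with at least $k$ modules. A block remains a block by Lemma~\ref{lem:blocks}(1). Merge modules until $k$ are left. Merging preserves the property of being a single component or a single block.

For $\dev$, take a connected member with $\dev\ge k$ and with the least number $n$ of modules. Here $\dev=n-\max_a n_a$, where $n_a$ is the number of modules with alphabet $\{a\}$. Some module can be deleted without disconnecting the others, and this lowers $\dev$ by at most one. By minimality, $\dev=k$. If the maximal $n_a$ exceeded $k$, we could delete a module with alphabet $\{a\}$ and keep both connectivity and the value of $\dev$, because $n_b\le k$ for all $b\ne a$. Hence $n\le2k$.

Next, for all modules $i\le j$, select two events of $\Sigma_i\cap\Sigma_j$, or all of them if there are fewer. Delete the events that were never selected. This changes neither the components, nor the blocks, nor the set of singleton alphabets, and it leaves $O(k^2)$ events.

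Thus $\C$ has, for every $k$, a member of size polynomial in $k$ with parameter at least $k$. The reductions of Theorems~\ref{thm:np}, \ref{thm:pi}, and~\ref{thm:pspace} can take these members as advice. Membership of $\MN(\C)$ in P, NP, or $\PiTwo$ would then give $\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$, $\PiTwo\subseteq\mathrm{NP}/\mathrm{poly}$, or $\mathrm{PSPACE}\subseteq\PiTwo/\mathrm{poly}$, respectively. The first two inclusions imply $\Pi_1^p\subseteq\Sigma_1^p/\mathrm{poly}$, and the third implies $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$. In each case the hierarchy collapses~\cite{Yap}.
\end{IEEEproof}

\subsection{One-Shared-Event Modular Nonblockingness}
We return to the problem of~\cite[Theorem~8]{Mas}.

\begin{thm}[One shared event]\label{thm:one}
For nonblocking DFAs with $|\bigcup_{i\ne j}(\Sigma_i\cap\Sigma_j)|=1$, deciding whether the composition is nonblocking is $\PiTwo$-complete, even if every DFA has exactly one private event. For every constant $c\ge0$, the problem is NP-complete if at most $c$ of the DFAs have private events.
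\end{thm}
\begin{IEEEproof}
Deleting the shared event separates all modules, so the width is one. The architectures $\Sigma_i=\{a,b_i\}$ have deviation $n$, and the first statement follows from Theorem~\ref{thm:pi}. In the second statement, the deviation is at most $c$, and the architectures $\Sigma_i=\{a\}$ have span $n$. Theorem~\ref{thm:np} applies.
\end{IEEEproof}

The NP-hardness for $c=0$ is due to~\cite{Mas}, and that part of the proof given there is unaffected. The algorithm of~\cite{Mas}, however, first replaces each DFA by its observer, a DFA for the projections of its languages to the shared event. This step can hide blocking.

\begin{example}\label{ex:gap}
Let $\A_1$ over $\{a,b\}$ and $\A_2$ over $\{a\}$ be nonblocking DFAs with $L_m(\A_1)=\{a,b\}$ and $L_m(\A_2)=\{a\}$. Their composition generates $\{\eps,a,b\}$ and marks only $a$, so it blocks after $b$. The observers mark $\{\eps,a\}$ and $\{a\}$. The composition of the observers generates $\{\eps,a\}$ and marks $a$, so it is nonblocking. The projection forgets that the private event $b$ commits $\A_1$ to a particular future. Commitments of this kind provide the universal quantifier in Theorem~\ref{thm:pi}.
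\end{example}

\section{Conclusion}
For compositions of DFAs, span, deviation, and width mark the steps from NL to NP, $\PiTwo$, and PSPACE. All three can be computed from the alphabets in polynomial time, before any automaton is inspected. For bounded width, nonblockingness reduces to a quantified boolean formula of polynomial size with one alternation, however many modules and shared events the system has. Our results do not determine the exact complexity for non-closed classes on which a parameter grows slowly, for instance logarithmically in the size of the architecture.

\end{document}
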